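# THE EXACT DEGREE OF ILL-POSEDNESS AND SHARP ADAPTIVE ESTIMATION FOR THE CALDERÓN PROBLEM IN A BALL

Claude

*Autonomous unpublished manuscript*

We estimate a real conductivity in the unit ball of $\mathbf R^d$, $d\ge2$, from its Dirichlet-to-Neumann map observed in Gaussian white noise. The conductivity is bounded from below and has sufficiently many bounded derivatives, with known bounds. It need not be close to a constant. We prove a stability inequality in which frequencies up to $N$ cost a factor $e^{\rho N}$. It holds for $\rho>\pi/4$ and fails for $\rho<\pi/4$; near a point $x$ the threshold is $\frac\pi4(1-|x|^2)$. We then construct one estimator for all ellipsoids in the Neumann eigenbasis of the ball. It attains the exact asymptotic minimax $L_2$-risk on Sobolev ellipsoids of sufficiently high order, and the exact logarithmic asymptotics on Gevrey ellipsoids. On analytic ellipsoids it converges at a power rate, whose exponent is sharp to first order as the width of analyticity tends to zero.

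*Key words and phrases:* Calderón problem, severely ill-posed problems, exact minimax constant, oracle inequality.

## 1. Introduction

Linear inverse problems with exponentially decreasing singular values have a sharp statistical theory. They reduce to the model
$$y_k=b_k\theta_k+\varepsilon\xi_k,\qquad b_k=e^{-(\rho+o(1))k},$$
in which the error of the projection estimator with bandwidth $N$ is essentially
$$\Big(\sum_{k>N}\theta_k^2\Big)^{1/2}+\varepsilon e^{\rho N}.\tag{1}$$
On Sobolev ellipsoids the number $\rho$ determines the exact constant in a logarithmic rate (Efromovich [10], Golubev and Khasminskii [11]). On ellipsoids of analytic functions it determines the exponent of a power rate. Cavalier, Golubev, Lepski, and Tsybakov [8] called the latter case «2 exp» and found a sharp adaptive estimator for it. Their examples are boundary problems for the Laplace equation, where the equation is known and the unknown function enters linearly.

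The basic severely ill-posed problem in which the equation itself is unknown is that of Calderón. One has to find the coefficient $\gamma$ in $\operatorname{div}(\gamma\nabla u)=0$ from the Dirichlet-to-Neumann map $\Lambda_\gamma$. This problem is nonlinear and has no singular value decomposition. It is therefore not clear whether anything plays the role of $\rho$, or whether sharp results are possible.

Uniqueness is due to Sylvester and Uhlmann [21] for $d\ge3$ and to Nachman [17] for $d=2$. Alessandrini [4] proved logarithmic stability, and the exponent was improved by Novikov [19] and Santacesaria [20]. The logarithm cannot be removed (Mandache [15]; see also [13]). Abraham and Nickl [1] placed the minimax risk between two different powers of $\log(1/\varepsilon)$. Better stability is known for finite-dimensional families [3], [22], and for low Fourier modes of very regular differences of potentials [14]. The loss of resolution with depth has been studied for inclusions [5], [18]. For the linearized problem in the disc there is a description by hyperbolic convolutions [6], and there are optimal stability constants [23]. To our knowledge, these works do not identify the exponential cost of a frequency in the nonlinear problem, or give exact asymptotics of the risk.

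In this paper we show that, for sufficiently smooth conductivities in the unit ball of any dimension $d\ge2$, the number $\rho$ exists and equals $\pi/4$. For every $\rho>\pi/4$ we give an estimator whose error is bounded by the minimum of (1) over $N$, with leading constant arbitrarily close to one and a remainder $O(\varepsilon)$. Here the index $k$ is replaced by the frequency of the $k$-th Neumann eigenfunction. Put
$$W_\varepsilon=\frac4\pi\log\frac1\varepsilon .$$
For the mean squared risk on ellipsoids in this basis we obtain three cases.

1°. *Sobolev ellipsoids of sufficiently high order $s$ and squared radius $L$.* The minimax risk is $(1+o(1))LW_\varepsilon^{-2s}$.

2°. *Gevrey ellipsoids with weights $\exp(\alpha\nu^\mu)$, $0<\mu<1$.* The logarithm of the minimax risk is $-(2\alpha+o(1))W_\varepsilon^\mu$.

3°. *Analytic ellipsoids with weights $e^{\alpha\nu}$.* The risk is at most $\varepsilon^{2\alpha/(\alpha+\pi/4)+o(1)}$. The exponent is sharp to first order as $\alpha\to0$. We do not determine the optimal exponent for fixed $\alpha$.

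A single estimator attains all three bounds.

The upper bound uses solutions of the type introduced in [21], constructed by a Carleman estimate as in [12]. The usual linear phases cost at least $e^N$. We use instead the angular weight from the list of limiting Carleman weights in [9], with its edge just outside the boundary. The lower bound uses oscillating conductivities, as in [15], but the oscillation is along the hyperbolic distance to a horosphere. All nonlinear terms are then controlled at once by a complex dilation, a device from spectral theory [2]. The resulting factor $e^{-\pi\lambda/2}$ is the one familiar from inversion of the Laplace transform [16].

## 2. Setting of the problem

Let $B$ be the unit ball of $\mathbf R^d$, $d\ge2$. We write $\|\cdot\|$ for the $L_2$-norm and $(\cdot,\cdot)$ for the bilinear $L_2$-pairing. A *$\gamma$-solution* is a solution of $\operatorname{div}(\gamma\nabla u)=0$. The operator $\Lambda_\gamma$ sends its boundary values to $\gamma\,\partial u/\partial n$. We denote by $\|\cdot\|_{\rm op}$ the operator norm from $H^{1/2}(\partial B)$ to $H^{-1/2}(\partial B)$.

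Let $\{g_j\}$ be a real orthonormal basis of spherical harmonics, and put $l_j=1+\deg g_j$. Fix $r>d/2$. We observe
$$Y_{jk}=(K\gamma)_{jk}+\varepsilon\xi_{jk},\qquad (K\gamma)_{jk}=(l_jl_k)^{-r}(\Lambda_\gamma g_j,g_k),\tag{2}$$
where $0<\varepsilon<1$ and the $\xi_{jk}$ are i.i.d. $\mathscr N(0,1)$. This is the model of [1] with symmetric weights. The risk of an estimator $\hat\gamma$ is $R^\varepsilon(\hat\gamma,\gamma)=\mathbf E_\gamma\|\hat\gamma-\gamma\|^2$.

Throughout, the unknown conductivity belongs to
$$\Gamma=\{\gamma\in C^m(\overline B):\ \gamma\ge1/M,\ \|\gamma\|_{C^m}\le M\}.$$
Here $M\ge2$ is arbitrary, and $m=m(d,r)$ is an integer fixed after Lemma 1.

For an array $a$ put $\|a\|_*^2=\sum(l_jl_k)^{-d}a_{jk}^2$. Since $\sum l_j^{-d}<\infty$, the variable $\|\xi\|_*$ has finite moments of all orders. For two conductivities we write
$$f=\gamma_1-\gamma_2,\qquad \delta=\|K\gamma_1-K\gamma_2\|_*,$$
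and we extend $f$ by zero outside $B$.

If $u_i$ is a $\gamma_i$-solution, Green's formula gives $((\Lambda_{\gamma_1}-\Lambda_{\gamma_2})u_1,u_2)=\int_Bf\,\nabla u_1\cdot\nabla u_2$. Hence
$$\Big|\int_Bf\,\nabla u_1\cdot\nabla u_2\Big|\le C\delta\,\|u_1\|_{H^{r+d/2}(\partial B)}\|u_2\|_{H^{r+d/2}(\partial B)}.\tag{3}$$
The same formula and the convergence of $\sum l_j^{1-2r}$ show that, for conductivities with values in $[1/M,M]$,
$$\delta\le\|K\gamma_1-K\gamma_2\|_{\ell^2}\le C\|\Lambda_{\gamma_1}-\Lambda_{\gamma_2}\|_{\rm op}\le C'\|f\|_\infty.\tag{4}$$

Let $\{\varphi_k\}$ be an orthonormal basis of Neumann eigenfunctions of $B$, with $-\Delta\varphi_k=\nu_k^2\varphi_k$ and $\nu_k\ge0$. Let $P_N$ be the projector onto the span of $\{\varphi_k:\nu_k\le N\}$. By elliptic regularity,
$$\|P_Nu\|_{H^j(B)}\le C_jN^j\|u\|,\qquad N\ge1.\tag{5}$$
For a weight $a(\cdot)$ and $L>0$ we consider the ellipsoid
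$$\Theta(a,L)=\Big\{\gamma\in\Gamma:\ \sum_ka^2(\nu_k)\theta_k^2\le L\Big\},\qquad\theta_k=(\gamma-1,\varphi_k).$$
Like periodic ellipsoids, these sets impose boundary conditions as well as smoothness. The counterpart of (1) is
$$\psi_\varepsilon(\gamma,\rho)=\min_{N\ge0}\big\{\|\gamma-P_N\gamma\|+\varepsilon e^{\rho N}\big\}.$$

## 3. Adaptive estimator and its optimality

We begin with the inequality that replaces the singular value decomposition. Let $\Pi_N$ be the Fourier projector in $L_2(\mathbf R^d)$ onto the frequencies $|\omega|\le N$. For $x\in\mathbf R^d$ and nonzero $\chi\in C_c^\infty(\mathbf R^d)$ put
$$\rho_*(x)=\frac\pi4(1-|x|^2)_+,\qquad\rho_*(\chi)=\max_{x\in\operatorname{supp}\chi}\rho_*(x).$$

**Theorem 1.** *Let $\eta>0$. If $\rho>\rho_*(\chi)$, there is $C<\infty$ such that, for all $\gamma_1,\gamma_2\in\Gamma$ and $N\ge0$,*
$$\|\Pi_N(\chi f)\|\le Ce^{\rho N}\delta+\eta\|f\|.\tag{6}$$
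*If $\rho>\pi/4$, there is $C<\infty$ such that, for all $\gamma_1,\gamma_2\in\Gamma$ and $N\ge0$,*
$$\|P_Nf\|\le Ce^{\rho N}\delta+\eta\|f\|.\tag{7}$$

The remainder is a small multiple of $\|f\|$ itself, rather than of an a priori bound. This is what permits both exact constants and power rates.

Fix $\rho>\pi/4$. Choose $\pi/4<\rho_1<\rho_2<\rho$ and an integer $n\ge1$ with $\rho_1/\rho_2+1/n<1$. Write $u(\gamma)=\psi_\varepsilon(\gamma,\rho)/\varepsilon\ge1$, and consider the criterion
$$\big(1+\varepsilon^{-1}\|Y-K\gamma'\|_*\big)^n\,u(\gamma'),\qquad\gamma'\in\Gamma.\tag{8}$$
By (4) it is continuous in the uniform norm. Fix a sequence that is dense in $\Gamma$ for this norm. Let $\tilde\gamma$ be its first element at which (8) is at most twice the infimum over $\Gamma$. Define
$$\gamma^*=P_{\hat N}\tilde\gamma,\qquad\hat N=\rho_2^{-1}\log u(\tilde\gamma).\tag{9}$$

**Theorem 2.** *Let $\rho>\pi/4$ and let $\gamma^*$ be defined by (8)–(9). For every $\eta>0$ there is $C<\infty$ such that, for all $\gamma\in\Gamma$ and $0<\varepsilon<1$,*
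$$R^\varepsilon(\gamma^*,\gamma)^{1/2}\le(1+\eta)\,\psi_\varepsilon(\gamma,\rho)+C\varepsilon.\tag{10}$$

The thresholds in Theorem 1 cannot be lowered.

**Theorem 3.** *If $0<\rho<\rho_*(\chi)$, then for all sufficiently small $\eta>0$ there is no constant $C$ for which (6) holds for all $\gamma_1,\gamma_2\in\Gamma$ and all $N$. The same is true of (7) if $0<\rho<\pi/4$. Both assertions remain valid with $\|\Lambda_{\gamma_1}-\Lambda_{\gamma_2}\|_{\rm op}$ in place of $\delta$.*

Let $C_j$ be the constant in (10) for $\rho=\pi/4+1/j$ and $\eta=1/j$. Choose $j(\varepsilon)\to\infty$ so slowly that $C_{j(\varepsilon)}\le\log(1/\varepsilon)$ for small $\varepsilon$, and call the corresponding estimator $\gamma^{**}$. It depends on $\Gamma$ and on the model (2), but not on the ellipsoid.

**Theorem 4.** *Let $L>0$, and let $\mathcal R_\varepsilon$ denote either of the quantities*
$$\inf_{\hat\gamma}\sup_{\gamma\in\Theta(a,L)}R^\varepsilon(\hat\gamma,\gamma),\qquad\sup_{\gamma\in\Theta(a,L)}R^\varepsilon(\gamma^{**},\gamma).$$
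*Then the following holds as $\varepsilon\to0$.*

(i) *If $a(\nu)=\nu^s$ with $s>m$, then*
$$\mathcal R_\varepsilon=(1+o(1))\,L\Big(\frac{\pi}{4\log(1/\varepsilon)}\Big)^{2s}.$$

(ii) *If $a(\nu)=\exp(\alpha\nu^\mu)$ with $\alpha>0$ and $0<\mu<1$, then $\log\mathcal R_\varepsilon=-(2\alpha+o(1))W_\varepsilon^\mu$.*

(iii) *If $a(\nu)=e^{\alpha\nu}$ with $\alpha>0$, then $\mathcal R_\varepsilon\le\varepsilon^{2\alpha/(\alpha+\pi/4)+o(1)}$. For every $\eta>0$ there is $\alpha_0>0$ such that, for $\alpha\le\alpha_0$ and all small $\varepsilon$, $\mathcal R_\varepsilon\ge\varepsilon^{(1+\eta)2\alpha/(\alpha+\pi/4)}$.*

R e m a r k 1. The weight exponent $r$ and the bound $M$ do not appear in these asymptotics. In case (i) there is no price for adaptation to $s$ and $L$, even in the constant. Our bounds in case (iii) are not fine enough to detect a logarithmic price like that of [8].

R e m a r k 2. We make no attempt to minimize $m$, and we make no claim about the computational cost of (8).

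## 4. Proofs

Constants $C,c>0$ may change from line to line. They may depend on $d,r,M$ and on fixed auxiliary parameters. They do not depend on the conductivities, on $\varepsilon$, or on the large parameters $N,\tau,\lambda$. We extend each $\gamma\in\Gamma$ to $\mathbf R^d$ by extending $\log\gamma$ with a uniform $C^m$-bound. The difference $f$ is still extended by zero.

We use two published results.

(U) *Uniqueness* ([21] for $d\ge3$, [17] for $d=2$). Positive conductivities on $\overline B$ with sufficiently many continuous derivatives coincide if their Dirichlet-to-Neumann maps coincide.

(P) *Completeness of products* ([21] for $d\ge3$, [7] for $d=2$). Let $B'$ be a ball, $q\in C^2(\overline{B'})$ and $T\in C^2_c(B')$. If $\int Tv_1v_2=0$ for all solutions $v_1,v_2$ of $\Delta v=qv$ in $B'$, then $T=0$.

We also use the Möbius map
$$y=\mathcal C(x)=\frac{(1-|x|^2,\,2x_2,\dots,2x_d)}{|x-e_1|^2}$$
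of $B$ onto the half-space $\{y_1>0\}$. It satisfies
$$\mathcal C(x)=e_1+2x+O(|x|^2),\qquad\Big|\frac{dx}{dy}\Big|=\frac2{|y+e_1|^2},\qquad\frac{|dy|}{y_1}=\frac{2|dx|}{1-|x|^2}.\tag{11}$$
A conformal change of variables turns a $\gamma$-solution into a $\sigma$-solution, where $\sigma=\gamma|dx/dy|^{d-2}$. We write $z=y_1+iy_2$.

### 4.1. Proof of Theorems 1 and 2

**Lemma 1.** *Let $D$ be a compact subset of a bounded open set $D'$. Let either $\Phi(z)=z$, or $\Phi(z)=\log z$ and $\overline{D'}\subset\{y_1>0\}$. For every integer $k\ge1$ there are integers $J,m_0$, depending only on $k$ and $d$, with the following property. If $\log\sigma$ ranges over a bounded set of $C^{m_0}(D')$, then for all real $\lambda$ with $|\lambda|\ge\lambda_0$ there is a $\sigma$-solution near $D$ of the form*
$$u=\sigma^{-1/2}e^{i\lambda\Phi(z)}\Big(1+\sum_{j=1}^J\lambda^{-j}a_j+a_*\Big),\qquad\|a_*\|_{C^k(D)}\le C|\lambda|^{-k}.$$
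*The $a_j$ do not depend on $\lambda$ and are bounded in $C^k(D)$. If $\log\sigma$ depends on a parameter and is bounded in $C^{m_0}$ jointly with it, then the $a_j$ are jointly bounded in $C^k$.*

P r o o f. Put $q=\sigma^{-1/2}\Delta\sigma^{1/2}$. The equation for $v=\sigma^{1/2}u$ is $(\Delta-q)v=0$, and
$$\mathcal La:=e^{-i\lambda\Phi}(\Delta-q)(e^{i\lambda\Phi}a)=(\Delta-q)a+4i\lambda\Phi'(z)\,\partial_{\bar z}a.$$
Take $\chi_0\in C_c^\infty(D')$ equal to one on an open set $D''\supset D$. Let $a_0=1$. Let $a_{j+1}$ be the convolution, in the variable $z$, of $1/(\pi z)$ with $-\chi_0(\Delta-q)a_j/(4i\Phi')$. Each step loses at most two derivatives, also jointly with a parameter. On $D''$,
$$\mathcal L\sum_{j=0}^J\lambda^{-j}a_j=\lambda^{-J}(\Delta-q)a_J.$$

To remove this error, put $\vartheta=\operatorname{Im}\Phi$. If $\Phi=\log z$, cylindrical coordinates give $|z|^2\Delta=\partial_\vartheta^2+A$. Here $A$ commutes with $\partial_\vartheta$ and is symmetric for the measure $|z|^{-2}dy$. If $\Phi=z$, the same holds without the factors $|z|^{\pm2}$. In the decomposition
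$$e^{-\lambda\vartheta}(\partial_\vartheta^2+A)e^{\lambda\vartheta}=(\partial_\vartheta^2+\lambda^2+A)+2\lambda\partial_\vartheta$$
the first term is symmetric, the second is antisymmetric, and they commute. So the image of $w\in C_c^\infty(D'')$ has norm at least $2|\lambda|\,\|\partial_\vartheta w\|$. By the Poincaré inequality, for large $|\lambda|$,
$$\|e^{-\lambda\vartheta}(\Delta-q)e^{\lambda\vartheta}w\|\ge c|\lambda|\,\|w\|.$$

Since $|e^{i\lambda\Phi}|=e^{-\lambda\vartheta}$, the Hahn–Banach theorem gives a solution of $\mathcal La_*=-\lambda^{-J}(\Delta-q)a_J$ with $\|a_*\|_{L_2(D'')}\le C|\lambda|^{-J}$. In the interior estimates for $\mathcal L$, each derivative costs a factor $C|\lambda|$. Thus the $H^{k+d}$-norm of $a_*$ near $D$ is $O(|\lambda|^{k+d-J})$. Take $J=2k+d$ and $m_0=2J+k+d+4$, and apply the Sobolev embedding. □

From now on $k$ is a fixed integer with $k\ge\max(r+d/2,\,2d+6)$, and $m=m_0+1$.

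Let $\hat\Psi$ be a smooth radial function with compact support in $\{0<|\omega|\le1\}$. Let $\Psi_\tau$ have Fourier transform $\hat\Psi(\omega/\tau)$, and put $E_\tau(x)=\tau^d(1+\tau|x|)^{-d-1}$.

**Lemma 2.** *For every $\kappa>0$ there are $\tau_0$ and $C$ such that, for all $\gamma_1,\gamma_2\in\Gamma$, $\tau\ge\tau_0$ and $x_0\in\mathbf R^d$,*
$$|\Psi_\tau*f(x_0)|\le C\delta e^{(\rho_*(x_0)+\kappa)\tau}+C\tau^{-1}(E_\tau*|f|)(x_0).\tag{12}$$

P r o o f. Choose $1<R_1<R_2$ with $\frac\pi4(R_2^2-1)\le\kappa/2$. If $|x_0|>R_1$, then (12) follows from the rapid decay of $\Psi_1$. So let $|x_0|\le R_1$, and put $c_0=(R_2^2-|x_0|^2)/R_2$. Then
$$\tfrac\pi4c_0\le\rho_*(x_0)+\kappa/2.$$
Let $T$ be the Möbius map of $\{|x|<R_2\}$ onto $B$ with $T(x_0)=0$ and $T'(x_0)=c_0^{-1}I$. For an orthogonal matrix $Q$ use the coordinates $y=\mathcal C(QTx)$. For all $x_0$ and $Q$, the ball $\{|x|\le R_1\}$ is mapped into one compact subset of the half-space.

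Let $t$ lie in the support of the radial profile of $\hat\Psi$, and put $\lambda=c_0\tau t/4$. Apply Lemma 1 with $\Phi=\log z$ and parameter $Q$. Let $u_1$ be the solution for $(\gamma_1,\lambda)$, and let $u_2$ be the complex conjugate of the solution for $(\gamma_2,-\lambda)$. Their exponential factors are $z^{i\lambda}$ and $\bar z^{\,i\lambda}$. Each has modulus at most $e^{\pi\lambda/2}$, and their product is $|z|^{2i\lambda}$. Since $\nabla_yz\cdot\nabla_y\bar z=2$,
$$\nabla u_1\cdot\nabla u_2=\lambda^2e^{i\tau tS}\big(A_0+\tau^{-1}A_1+O(\tau^{-d-2})\big),\qquad S(x,Q)=\frac{c_0}2\log|z|.$$
Here $A_0(x,Q)=-2(\sigma_1\sigma_2)^{-1/2}|z|^{-2}|dy/dx|^2$ is bounded away from zero. The term $A_1$ involves the $a_j$ but not $a_*$, and has bounded derivatives in $(t,Q)$ up to order $d+3$.

Put $A=(A_0+\tau^{-1}A_1)/A_0(x_0,Q)$. By (3),
$$\Big|\int_Bfe^{i\tau tS}A\,dx\Big|\le C\delta\tau^{2k}e^{\pi c_0\tau/4}+C\tau^{-d-2}\int_B|f|.\tag{13}$$

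Let $S_0=e_1\cdot Q(x-x_0)$. Write $d\mathfrak m=c_d\hat\Psi(t)t^{d-1}dt\,dQ$, where $dQ$ is Haar measure and $c_d$ is chosen so that
$$\Psi_\tau(x-x_0)=\tau^d\int e^{i\tau tS_0}d\mathfrak m.$$
We claim that, for $x\in B$,
$$\tau^d\Big|\int\big(e^{i\tau tS}A-e^{i\tau tS_0}\big)d\mathfrak m\Big|\le C\tau^{-1}E_\tau(x-x_0).\tag{14}$$
Given (14), we obtain (12) by integrating (13) against $\tau^d|d\mathfrak m|$, because $E_\tau\ge c/\tau$ on bounded sets.

To prove (14), we first show that the phase $(t,Q)\mapsto tS$ has no critical point when $x\ne x_0$. With $w=QTx$,
$$|z|^2=\frac{(1-|w|^2)^2+4w_2^2}{(1+|w|^2-2w_1)^2}.$$
At a critical point $|z|=1$, and $|z|$ is stationary under all rotations of $w$. For $j\ge3$, the rotation in the plane $(1,j)$ preserves $|w|$ and $w_2$ and moves $w_1$ with speed $|w_j|$. Hence $w_j=0$. Then $z=(1+w_1+iw_2)/(1-w_1-iw_2)$, and $|z|=1$ gives $w_1=0$. At such a point the rotation in the plane $(1,2)$ moves $w_1$ with speed $|w_2|$ and $w_2$ with speed zero. Hence $w=0$, that is, $x=x_0$.

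Put $v=|x-x_0|$. If $v$ is bounded away from zero, we integrate by parts $d+3$ times in $(t,Q)$. Both terms on the left of (14) are then $O(\tau^{-3})$, which suffices.

Now let $v$ be small. By (11),
$$S-S_0=O(v^2),\qquad A-1=O(v+\tau^{-1}),$$
together with their derivatives in $(t,Q)$ up to order $d+3$. The gradient of $tS_0$ in $(t,Q)$ has length at least $cv$. The same is therefore true of $t(S_0+a(S-S_0))$ for $0\le a\le1$, and all derivatives of these phases are $O(v)$. Differentiating in $a$ and integrating by parts, we bound the left side of (14) by
$$C\tau^d(\tau v^2+v+\tau^{-1})(1+\tau v)^{-d-3}\le C\tau^{-1}E_\tau(x-x_0).\qquad\square$$

The next lemma handles bounded frequencies.

**Lemma 3.** *Let $\mathcal T$ be a compact operator from $L_2(B)$ to a Hilbert space, and let $\eta>0$. There is $C$ such that $\|\mathcal Tf\|\le C\delta+\eta\|f\|$ for all $\gamma_1,\gamma_2\in\Gamma$.*

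P r o o f. Otherwise there are pairs with $\|\mathcal Tf_j\|>j\delta_j+\eta\|f_j\|$. Then $\delta_j/\|f_j\|\to0$. Along a subsequence $f_j/\|f_j\|$ converges weakly to some $f_\infty$, and $f_\infty\ne0$ since $\mathcal T$ is compact. We may also assume that both sequences of extended conductivities converge locally in $C^{m-1}$. By (4) and (U), the limits coincide in $B$. Denote the first limit by $\gamma$.

Let $u_1,u_2$ be $\gamma$-solutions near $\overline B$. Solve the Dirichlet problems for the $j$-th pair with the boundary values of $u_1$ and $u_2$. By the Schauder estimates, the solutions converge to $u_1,u_2$ in $C^1(\overline B)$. Thus (3) gives
$$\int F\,\gamma\nabla u_1\cdot\nabla u_2=0,\qquad F=f_\infty/\gamma,\tag{15}$$
where $F=0$ outside $B$.

We next show that $F\in C^4(\mathbf R^d)$. For large $|\omega|$ apply Lemma 1 with $\Phi=z$, in coordinates whose first axis points along $\omega$, and with $\lambda=-|\omega|/2$. Pairing the solutions as in Lemma 2, we get
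$$\gamma\nabla u_1\cdot\nabla u_2=-2\lambda^2e^{-i\omega\cdot x}(1+b_\omega),\qquad\|b_\omega\|_{C^{k-1}(|x|\le2)}\le C/|\omega|.$$
Insert this in (15) and multiply $b_\omega$ by a cutoff equal to one on $B$. This gives
$$|\hat F(\omega)|\le\frac C{|\omega|}\int|\hat F(\omega')|\,(1+|\omega-\omega'|)^{1-k}d\omega'.$$
So a bound $|\hat F|\le C(1+|\omega|)^{-j}$ with $0\le j<k-1-d$ improves by one power. Since $\hat F$ is bounded and $k\ge2d+6$, we reach $j=d+5$. Hence $F\in C^4$.

Finally, $2\gamma\nabla u_1\cdot\nabla u_2=\operatorname{div}(\gamma\nabla(u_1u_2))$. Therefore (15) says that $\gamma^{-1}\operatorname{div}(\gamma\nabla F)$ annihilates all products $v_1v_2$ with $v_i=\gamma^{1/2}u_i$. By (P) in the ball of radius 2, $\operatorname{div}(\gamma\nabla F)=0$. As $F$ has compact support, $F=0$, a contradiction. □

P r o o f o f T h e o r e m 1. For bounded $N$ both inequalities follow from Lemma 3, so let $N$ be large. It suffices to obtain the remainder $C\eta\|f\|$ with $C$ independent of $\eta$.

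Choose $\kappa>0$ with $(\rho_*(\chi)+\kappa)(1+\kappa)^2\le\rho$. Let $0\le\phi\le1$ be smooth and radial, equal to one for $|\omega|\le1/(1+\kappa)$ and to zero for $|\omega|\ge1$. Put
$$\hat\Psi(\omega)=\phi(\omega)-\phi(2\omega),\qquad\tau=(1+\kappa)^2N,$$
and let $f_\tau$ have Fourier transform $\phi(\omega/\tau)\hat f(\omega)$.

Fix $\tau_*\ge\max(\tau_0,1/\eta)$ and choose $j_*$ with $\tau_*\le2^{-j_*}\tau<2\tau_*$. Then
$$f_\tau=\sum_{0\le j<j_*}\Psi_{2^{-j}\tau}*f+f_{2^{-j_*}\tau}.$$
Lemma 2 and Young's inequality give
$$\|\chi f_\tau\|\le Ce^{\rho N}\delta+C\tau_*^{-1}\|f\|+C\|\Pi_{2\tau_*}f\|,$$
with $C$ independent of $\tau_*$. The last term is bounded by Lemma 3. The spectrum of $f-f_\tau$ lies in $\{|\omega|\ge(1+\kappa)N\}$, so
$$\|\Pi_N(\chi(f-f_\tau))\|\le\|f\|\int_{|\omega|\ge\kappa N}|\hat\chi|\le\eta\|f\|$$
for large $N$. This proves (6).

For (7), let $v=P_Nv$ with $\|v\|=1$, and extend $v$ by zero. Extension by zero is bounded in $H^{1/4}$. Hence (5) and interpolation give $\|v\|_{H^{1/4}(\mathbf R^d)}\le CN^{1/4}$, and there is $A=A(\eta)$ such that
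$$\|v-\Pi_{AN}v\|\le\eta.$$
Choose smooth compactly supported functions $0\le\chi_1,\chi_2\le1$ with $\chi_1+\chi_2=1$ on $\overline B$, $\operatorname{supp}\chi_1\subset B$ and $A\rho_*(\chi_2)<\rho$. This is possible because $\rho_*$ vanishes on $\partial B$.

Take $\kappa>0$ with $(1+\kappa)\pi/4<\rho$. By (5), $\|\Delta^j(\chi_1v)\|\le N^{2j}+C_jN^{2j-1}$. Therefore
$$\|(I-\Pi_{(1+\kappa)N})(\chi_1v)\|\le(1+\kappa)^{-2j}(1+C_j/N)\le\eta$$
if first $j$ and then $N$ is large. Since $(f,v)=(f,\chi_1v)+(\chi_2f,v)$,
$$|(f,v)|\le\|\Pi_{(1+\kappa)N}f\|+\|\Pi_{AN}(\chi_2f)\|+2\eta\|f\|.$$
Apply (6) to the first term with exponent $\rho/(1+\kappa)$ and a cutoff equal to one on $B$. Apply it to the second term with exponent $\rho/A$. The supremum over $v$ gives (7). □

P r o o f o f T h e o r e m 2. The minimum defining $\psi_\varepsilon(\gamma',\rho)$ is attained at a bandwidth not exceeding $\rho^{-1}\log u(\gamma')$. Hence
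$$\|\gamma'-P_N\gamma'\|\le\varepsilon u(\gamma')\quad\text{whenever } N\ge\rho^{-1}\log u(\gamma').\tag{16}$$
Write $u=u(\gamma)$, $\tilde u=u(\tilde\gamma)$, $f=\tilde\gamma-\gamma$, and
$$U=2(1+\|\xi\|_*)^nu,\qquad N^*=\rho_2^{-1}\log U.$$
The criterion (8) at $\tilde\gamma$ is at most $U$. Therefore $\tilde u\le U$, $\hat N\le N^*$, and $\|K\tilde\gamma-K\gamma\|_*\le2\varepsilon U^{1/n}$. By (16) and by (7) with exponent $\rho_1$,
$$\|f-P_{N^*}f\|\le2\varepsilon U,\qquad\|P_{N^*}f\|\le C_\eta\,\varepsilon U^{\rho_1/\rho_2+1/n}+\eta\|f\|.$$
Taking $\eta=1/2$ gives $\|f\|\le C\varepsilon U$. Substitute this back. Since $\rho_1/\rho_2+1/n<1$, we obtain, for every $\eta>0$,
$$\|P_{N^*}f\|\le\eta\varepsilon U+C_\eta\varepsilon.\tag{17}$$

Now $\|\gamma^*-\gamma\|\le\|P_{N^*}f\|+\|\gamma-P_{\hat N}\gamma\|$. If $\hat N\ge\rho^{-1}\log u$, the last term is at most $\varepsilon u$. Otherwise $\tilde u<u^{\rho_2/\rho}$, and (16) gives
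$$\|\gamma-P_{\hat N}\gamma\|\le\|\gamma-P_{N^*}\gamma\|+\|P_{N^*}f\|+\|\tilde\gamma-P_{\hat N}\tilde\gamma\|\le\varepsilon u+\|P_{N^*}f\|+\varepsilon u^{\rho_2/\rho}.$$
In both cases (17) yields $\|\gamma^*-\gamma\|\le\varepsilon u+3\eta\varepsilon U+C_\eta\varepsilon$. Since $\mathbf E U^2\le Cu^2$ and $\eta$ is arbitrary, (10) follows. □

### 4.2. Proof of Theorems 3 and 4

Let $y=\mathcal C(x)$. Fix $x_0\in B$ and put $y^0=\mathcal C(x_0)$. Define
$$b=\log y_1,\qquad h=1+\frac{|y-y^0|^2}{4y_1y_1^0}=1+\frac{|x-x_0|^2}{(1-|x|^2)(1-|x_0|^2)}.$$
The two expressions for $h$ agree because $\mathcal C$ is a hyperbolic isometry. By (11), $|\nabla_xb|=2/(1-|x|^2)$. Our perturbations are built from
$$G=e^{-\beta h^p}\cos(\lambda b),\qquad\beta>0,\quad p\ge1,\quad\lambda\ge1.\tag{18}$$
The function $G$ is smooth on $\overline B$ and vanishes to infinite order on $\partial B$.

**Lemma 4.** *Let $0<\vartheta<\pi/2$ and $1\le p\le\pi/(2\vartheta)$. There are $t_0\in(0,1/2]$ and $C$, depending only on $d$ and $\vartheta$, such that for $0\le t\le t_0$*
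$$\|\Lambda_{1+tG}-\Lambda_{1-tG}\|_{\rm op}\le Ce^{-\vartheta\lambda}.$$

P r o o f. The function $H=(\sqrt2/|y+e_1|)^{d-2}$ is harmonic in the half-space, and $H^2=|dx/dy|^{d-2}$. Put $V=\nabla\log H$, so that $V=0$ if $d=2$. To $u,u'\in H^1(B)$ we associate $w=Hu$ and $w'=Hu'$, regarded as functions of $y$. Then
$$\int_B\gamma\nabla u\cdot\nabla u'\,dx=\int\gamma(\nabla w-wV)\cdot(\nabla w'-w'V)\,dy.$$
Since $\operatorname{div}V+|V|^2=0$, integration by parts also gives
$$\int_B\nabla u\cdot\nabla u'\,dx=\int\nabla w\cdot\nabla w'\,dy-\frac{d-2}2\int_{\partial B}uu'.$$
This is checked first for functions vanishing near $e_1$, which are dense in $H^1(B)$. It follows that $\|wV\|\le2\|\nabla w\|$, and that $H^1(B)$ corresponds to the space $\mathcal H$ of functions with $\nabla w,wV\in L_2$.

For $|\operatorname{Re}\zeta|<1$ and $|\operatorname{Im}\zeta|<\vartheta$, let $h_\zeta,V_\zeta$ be obtained from the rational functions $h,V$ by substituting $e^\zeta y_1$ for $y_1$. Put $\nabla_\zeta=(e^{-\zeta}\partial_1,\partial_2,\dots,\partial_d)$. For real $a$ consider the bilinear form
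$$\mathcal B_{\zeta,a}(w,w')=e^\zeta\!\int\!\Big[\nabla_\zeta w\cdot\nabla_\zeta w'+te^{-\beta h_\zeta^p}\cos(\lambda b+a)\,(\nabla_\zeta w-wV_\zeta)\cdot(\nabla_\zeta w'-w'V_\zeta)\Big]dy.$$
The substitution is not made in the oscillating factor. We need three bounds.

First, $h_\zeta=\frac12+c_1e^\zeta+c_2e^{-\zeta}$ with $c_1(y),c_2(y)>0$. Thus $|\arg h_\zeta|\le\vartheta$ and $|e^{-\beta h_\zeta^p}|\le1$.

Second, with $y'=(y_2,\dots,y_d)$, the denominator of $V_\zeta$ is the product of the two numbers $1+e^\zeta y_1\pm i|y'|$. Each has real part at least $c(1+y_1)$, and hence modulus at least $c|y+e_1|$. Thus $|V_\zeta|\le C|V|$.

Third,
$$\operatorname{Re}\Big(e^\zeta\int\nabla_\zeta w\cdot\nabla_\zeta\bar w\Big)\ge e^{-1}\cos\vartheta\,\|\nabla w\|^2.$$

For small $t_0$, therefore, the forms are uniformly bounded, and uniformly coercive on functions with zero trace. They depend holomorphically on $\zeta$.

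Fix boundary data $g,g'$ of unit norm in $H^{1/2}(\partial B)$. Let $w,w'\in\mathcal H$ have the corresponding traces, with $\mathcal B_{\zeta,a}(w,\cdot)=0$ on functions with zero trace. By the Lax–Milgram theorem, $\mathcal E(\zeta,a)=\mathcal B_{\zeta,a}(w,w')$ is well defined and bounded by $C$. It is holomorphic in $\zeta$, and continuous and $2\pi$-periodic in $a$. Moreover,
$$((\Lambda_{1+tG}-\Lambda_{1-tG})g,g')=\mathcal E(0,0)-\mathcal E(0,\pi).$$

For real $\zeta$, the change of variable $y_1\mapsto e^\zeta y_1$ maps $\mathcal H$ onto itself, preserves traces, and adds $\zeta$ to $b$. Hence
$$\mathcal E(0,a)=\mathcal E(\zeta,a+\lambda\zeta).$$
The Fourier coefficients in $a$ thus satisfy $\mathcal E_j(0)=e^{ij\lambda\zeta}\mathcal E_j(\zeta)$. Both sides are holomorphic, so the identity holds for complex $\zeta$ as well. Letting $\zeta\to\pm i\vartheta$, we get $|\mathcal E_j(0)|\le Ce^{-|j|\vartheta\lambda}$. It remains to note that $\mathcal E(0,0)-\mathcal E(0,\pi)=2\sum_{j\text{ odd}}\mathcal E_j(0)$. □

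We record some properties of (18) for $p=1$ and fixed $\beta$. Clearly $\|G\|_{C^m}=O(\lambda^m)$. Since $\nabla b\ne0$, the Riemann–Lebesgue lemma gives, as $\lambda\to\infty$,
$$\|\chi G\|^2\to\tfrac12\int|\chi|^2e^{-2\beta h},\qquad\lambda^{-2}\|\nabla(\chi G)\|^2\to\tfrac12\int|\chi|^2|\nabla b|^2e^{-2\beta h},$$
$$\lambda^{-4j}\|\Delta^jG\|^2\to\tfrac12\int|\nabla b|^{4j}e^{-2\beta h}.$$
As $\beta\to\infty$, these integrals concentrate at $x_0$. So let $\chi(x_0)\ne0$, and fix $j$ and $\kappa>0$. We can then fix $\beta$ such that, for all large $\lambda$,
$$\|\nabla(\chi G)\|\le\nu\|\chi G\|,\qquad\|\Delta^jG\|\le\nu^{2j}\|G\|,\qquad\nu=\frac{2(1+\kappa)\lambda}{1-|x_0|^2}.\tag{19}$$

P r o o f o f T h e o r e m 3. Choose $x_0$ with $\chi(x_0)\ne0$ and $\rho_*(x_0)>\rho$. Then choose $\kappa>0$ and $\vartheta<\pi/2$ with
$$(1+\kappa)^2\frac{\pi\rho}{2\rho_*(x_0)}<\vartheta.$$
Take $G$ and $\nu$ as in (19), and put $N=(1+\kappa)\nu$. The left side of the last display equals $\rho N/\lambda$.

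The conductivities $\gamma_{1,2}=1\pm\lambda^{-m-1}G$ belong to $\Gamma$ for large $\lambda$. By Lemma 4,
$$e^{\rho N}\|\Lambda_{\gamma_1}-\Lambda_{\gamma_2}\|_{\rm op}=o(\|f\|).$$
On the other hand,
$$\|(I-\Pi_N)(\chi f)\|\le N^{-1}\|\nabla(\chi f)\|\le\|\chi f\|/(1+\kappa).$$
So $\|\Pi_N(\chi f)\|\ge c\|f\|$ with $c$ independent of $\lambda$. By (4), this contradicts (6) for $\eta<c$.

For (7), take $x_0=0$ and $\chi=1$ on $B$, and use $\|f-P_Nf\|\le N^{-1}\|\nabla f\|$. □

For exponential weights we need the decay of the Fourier coefficients of $G$.

**Lemma 5.** *Let $x_0=0$, $1<p\le2$ and $0<\kappa<1/4$. There is $\beta_0\in(0,1)$ with the following property. If $\lambda=N/2$, $1\le\beta\le\beta_0N$ and $\varrho=(1-3\kappa)\beta/N$, then $\|G\|_{C^1}\le CN$ and*
$$\|G-P_\nu G\|\le CN^{d+1}e^{-\varrho\nu}\qquad\text{for }0\le\nu\le\nu^*:=(d+2)N/\varrho.$$

P r o o f. Here $h=1/(1-|x|^2)$. Let $e$ be a unit vector. For small $c>0$, the functions $h(x+\zeta e)$ and $b(x+\zeta e)$ extend holomorphically to $|\zeta|\le c/h(x)$. On this disc the first equals $h(x)(1+O(c))$, and the second has second derivative $O(h^2(x))$. Since $|\nabla b|=2h$, we can choose $c=c(\kappa)$ so that on the disc
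$$|G(x+\zeta e)|\le\exp\big\{-(1-\kappa)\beta h^p(x)+(1+\kappa)Nh(x)|\zeta|\big\}.$$
If also $|\zeta|\le\varrho$, the right side is at most $\exp(-\kappa\beta h^p(x))$. With $v=\varrho h(x)/c$, Cauchy's inequality gives
$$|\partial_e^jG(x)|\le j!\,\varrho^{-j}\max(1,v^j)\exp\{-\kappa\beta(c/\varrho)^pv^p\}.$$
Since $p>1$, for small $\beta_0$ we have $\kappa\beta(c/\varrho)^p\ge\kappa c^p\beta_0^{1-p}N\ge(d+2)N$. Hence
$$\|\partial_e^jG\|_\infty\le j!\,\varrho^{-j}\qquad\text{for }j\le(d+2)N.$$
This includes the $C^1$-bound.

The average of $(e\cdot\omega)^{2j}$ over unit vectors $e$ is at least $c(j+1)^{-d}|\omega|^{2j}$. As $G$ vanishes to infinite order on $\partial B$,
$$\sum_i\nu_i^{2j}(G,\varphi_i)^2=(2\pi)^{-d}\int|\omega|^{2j}|\hat G|^2\le C(j+1)^d(j!\,\varrho^{-j})^2.$$
Divide by $\nu^{2j}$, take $j=\lfloor\varrho\nu\rfloor$, and use Stirling's formula. □

P r o o f o f T h e o r e m 4. It suffices to bound the risk of $\gamma^{**}$ from above and the minimax risk from below.

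*Upper bounds.* On $\Theta(a,L)$ we have $\|\gamma-P_N\gamma\|\le\sqrt L/a(N)$. By Theorem 2, uniformly on this set and for every $N>0$,
$$R^\varepsilon(\gamma^{**},\gamma)^{1/2}\le(1+o(1))\Big(\frac{\sqrt L}{a(N)}+\varepsilon e^{(\pi/4+o(1))N}\Big)+\varepsilon\log\frac1\varepsilon.$$
In (i) and (ii) take $N=(1-\kappa)W_\varepsilon$. The terms containing the factor $\varepsilon$ are then negligible, and we let $\kappa\to0$. In (iii) take $N=\log(1/\varepsilon)/(\alpha+\pi/4)$.

*Reduction to two points.* Suppose that $1\pm F\in\Theta(a,L)$ and $\|K(1+F)-K(1-F)\|_{\ell^2}=o(\varepsilon)$. Then the total variation distance between the two laws of $Y$ tends to zero. Every estimator satisfies $\|\hat\gamma-1-F\|^2+\|\hat\gamma-1+F\|^2\ge2\|F\|^2$. Hence
$$\inf_{\hat\gamma}\sup_{\gamma\in\Theta(a,L)}R^\varepsilon(\hat\gamma,\gamma)\ge(1-o(1))\|F\|^2.\tag{20}$$
Fix $0<\kappa<1/4$ and $\pi/4\le\vartheta<\pi/2$. Take $x_0=0$ and
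$$\lambda=(1+\kappa)\vartheta^{-1}\log(1/\varepsilon),\qquad N=2\lambda.$$
Then $e^{-\vartheta\lambda}=o(\varepsilon)$, and $N/W_\varepsilon\to1$ as $\kappa\to0$ and $\vartheta\to\pi/2$.

*Lower bound in* (i). Take $p=1$ and $G$ as in (19), with $2j\ge s$. Here $\nu=(1+\kappa)N$. Hölder's inequality gives $\sum\nu_i^{2s}(G,\varphi_i)^2\le\nu^{2s}\|G\|^2$. Put
$$F=\sqrt L\,\nu^{-s}G/\|G\|.$$
Since $s>m$, we have $\|F\|_{C^m}\to0$, so $1\pm F\in\Theta(a,L)$ for small $\varepsilon$. By Lemma 4 and (4), inequality (20) applies and gives the bound $(1-o(1))L\nu^{-2s}$. Now let $\kappa\to0$ and $\vartheta\to\pi/2$.

*Lower bounds in* (ii) *and* (iii). Put $\mu=1$ in case (iii), and take
$$p=\frac\pi{2\vartheta},\qquad\beta=\frac{1+\kappa}{1-3\kappa}\,\alpha N^\mu.$$
Lemma 5 applies for small $\varepsilon$ if $\mu<1$. It also applies if $\mu=1$ and $\alpha$ is below a threshold depending on $d,\kappa,\vartheta$. We have $\varrho=(1+\kappa)\alpha N^{\mu-1}$ and $\nu^*\le CN^2$. Put $F=t_0P_{\nu^*}G$.

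We first check that $1\pm F\in\Theta(a,L)$. Since $\|G\|\le Ce^{-\beta}$, inequality (5) gives $\|F\|_{C^m}\le N^Ce^{-\beta}\to0$. The frequencies $\nu_i\le N$ contribute at most $Ce^{2\alpha N^\mu-2\beta}=o(1)$ to the sum defining the ellipsoid. For $\nu\ge N$ we have $\alpha\nu^\mu\le\varrho\nu/(1+\kappa)$. By Lemma 5, each of the $O(N^2)$ unit intervals of frequencies between $N$ and $\nu^*$ contributes at most $N^Ce^{-2\kappa\alpha N^\mu}$. The whole sum therefore tends to zero.

Next, Lemma 5 gives $\|F-t_0G\|\le N^Ce^{-(d+2)N}$ and $\|F-t_0G\|_{C^1}\le CN$. The interpolation inequality $\|v\|_\infty\le C\|v\|^{2/(d+2)}\|v\|_{C^1}^{d/(d+2)}$ yields
$$\|F-t_0G\|_\infty\le N^Ce^{-2N}=o(\varepsilon).$$
By (4) and Lemma 4, inequality (20) applies to $F$.

Finally, $G\ge ce^{-\beta}$ on the ball $|x|\le c/N$, so $\|F\|^2\ge cN^{-d}e^{-2\beta}$. The minimax risk is thus at least
$$cN^{-d}\exp\Big(-2\alpha\,\frac{1+\kappa}{1-3\kappa}\,N^\mu\Big).$$
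For $\mu<1$, letting $\kappa\to0$ and $\vartheta\to\pi/2$ proves (ii). For $\mu=1$, choose $\kappa$ and $\vartheta$, depending only on $\eta$, so that this bound exceeds $\varepsilon^{(1+\eta/2)8\alpha/\pi}$ for small $\varepsilon$. For all sufficiently small $\alpha$,
$$\Big(1+\frac\eta2\Big)\frac{8\alpha}\pi\le(1+\eta)\frac{2\alpha}{\alpha+\pi/4},$$
which proves (iii). □
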